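\documentclass[11pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{{\mathbb R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The extended speed restart accelerates: Optimal linear rates without the strong convexity parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the extended speed restart of Maul\'en, Guo and Peypouquet, proposed as a heuristic for the inertial gradient algorithm with Hessian damping, attains the accelerated linear rate. For every $\mu$-strongly convex function of class $\mathcal C^2$ with $L$-Lipschitz gradient, and every initial point, the error is eventually at most $\exp(-ck\sqrt{\mu/L})$, where $c$ depends neither on the function nor on the dimension. For quasi-self-concordant functions, such as those of regularized logistic regression, we obtain a global accelerated complexity bound. The extension is essential: with the plain speed test, the same algorithm can be as slow as gradient descent. For the continuous-time model, we establish an asymptotic rate independent of $L$, and we compute it exactly in the case of Nesterov's equation.
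\end{abstract}

\section{Introduction}

Let $\phi$ be $\mu$-strongly convex, with $L$-Lipschitz gradient, and write $\kappa=L/\mu$. Gradient descent reduces the error by a factor $\varepsilon$ in $\mathcal O(\kappa\ln\frac1\varepsilon)$ iterations. Nesterov's method \cite{Nesterov83} needs only $\mathcal O(\sqrt\kappa\ln\frac1\varepsilon)$, which is optimal \cite{NY}, provided that its momentum or its restarting period is tuned to $\mu$. This parameter is seldom available. Several methods recover the accelerated rate by estimating it, or by searching over restarting periods \cite{Nesterov13,RA,AKL,SM}.

In practice, a simpler device is popular: one resets the momentum when the last step fails a test. O'Donoghue and Cand\`es \cite{OC} proposed tests based on function values and on gradients, and supported them with a heuristic spectral analysis of the quadratic case. Su, Boyd and Cand\`es \cite{SBC} proposed to restart when the speed decreases, and proved linear convergence for a continuous-time model. Their result was extended in \cite{MP} to the equation with Hessian-driven damping \cite{APR}
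\begin{equation}\label{DIN}\tag{DIN-AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0.
\end{equation}
For the gradient test, linear convergence of the algorithm is established in \cite{BCLShen}, building on a contraction factor $1-\mathcal O(1/\kappa)$, and the possibility that the test is never triggered is studied in \cite{BCLSun}.

More recently, Maul\'en, Guo and Peypouquet \cite{MGP} introduced the {\it extended} speed restart, which waits until $t^{\alpha\lambda}\norm{\dot x(t)}$ stops increasing. They proved linear convergence of the restarted trajectories for $\beta>0$ and $0\le\lambda\le\frac1{2\alpha}$, with an exponent that deteriorates as $L$ grows. They also derived an algorithm from it, whose analysis they left open. In their experiments, which include kernel logistic and multinomial regression, it converges quickly and improves as $\lambda$ increases.

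The purpose of all these tests is to recover the factor $\sqrt\kappa$. To our knowledge, none of the available results shows that they do so on nonquadratic functions. We prove this for the algorithm of \cite{MGP}, with no modification: asymptotically for every strongly convex function of class $\mathcal C^2$, and globally for a class that contains the regression problems just mentioned. We also quantify the observed improvement in $\lambda$ by an exact formula in continuous time.

The proof uses two energies. The first is the mechanical energy, which decreases at the accelerated rate unless restarts are too frequent. The second is a discrete version of
$$G=\norm{\nabla\phi(x)}^2+\inner{\nabla^2\phi(x)\dot x}{\dot x},$$
modeled on the higher order energies used for wave equations. It can only increase through variations of the Hessian. While it remains almost constant, the iterates move as they would on a linear function, and their speed grows. Frequent restarts therefore force a fast decrease of $G$, and the method makes progress in either case.

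The paper is organized as follows. Section \ref{S:iterates} collects the one-step estimates. The restarting schemes and our main results, Theorems \ref{T:discrete} and \ref{T:continuous}, are presented in Section \ref{S:main}. We bound the time between restarts in Section \ref{S:time}, and their number in Section \ref{S:number}. The proof of Theorem \ref{T:discrete} is completed in Section \ref{S:proof}, and that of Theorem \ref{T:continuous} is given in Section \ref{S:continuous}. Section \ref{S:conclusion} lists some open questions.

\section{The iterates of \eqref{IGAHD}}\label{S:iterates}

Throughout, $\phi:\R^n\to\R$ is of class $\mathcal C^2$, with $\mu I\preceq\nabla^2\phi\preceq LI$ and $\mu>0$. Its minimum $\phi^*$ is attained at $x^*$, and $\mu_*\ge\mu$ denotes the least eigenvalue of $\nabla^2\phi(x^*)$. Fix
\begin{equation}\label{E:parameters}
\alpha\ge3,\qquad h=1/\sqrt L,\qquad 0\le\beta\le h.
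\end{equation}
Given $x_0=x_1$ and integer {\it counters} $j_k\ge1$, the inertial gradient algorithm with Hessian damping \cite{ACFR}, in the form used in \cite{MGP}, is
\begin{equation}\label{IGAHD}\tag{IGAHD}
\left\{\begin{aligned}
y_k&=x_k+\tfrac{j_k}{j_k+\alpha}(x_k-x_{k-1})-\beta h\big(\nabla\phi(x_k)-\nabla\phi(x_{k-1})\big),\\
x_{k+1}&=y_k-h^2\nabla\phi(y_k).
\end{aligned}\right.
\end{equation}

In all proofs we take $x^*=0$ and $\phi^*=0$. When dealing with \eqref{IGAHD}, we also replace $\phi$ by $\phi/L$ and $\beta$ by $\beta/h$, so that $L=h=1$, $\mu=1/\kappa$ and $\beta\in[0,1]$. Write
$$d_k=x_k-x_{k-1},\quad e_k=y_k-x_k,\quad g_k=\nabla\phi(x_k),\quad \tilde g_k=\nabla\phi(y_k),\quad a_k=\frac{j_k}{j_k+\alpha},\quad w_k=\frac1{j_k+\alpha}.$$
Let $H_k$, $H_k'$ and $H_k''$ be the averages of $\nabla^2\phi$ over the segments $[x_{k-1},x_k]$, $[x_k,y_k]$ and $[y_k,x_{k+1}]$. Then
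\begin{equation}\label{E:step}
e_k=(a_kI-\beta H_k)d_k,\qquad \tilde g_k=g_k+H_k'e_k,\qquad d_{k+1}=e_k-\tilde g_k,\qquad g_{k+1}=(I-H_k'')\tilde g_k.
\end{equation}
With the notation $H[u]=\inner{Hu}{u}$, the two energies are
$$E_k=\phi(x_k)+\tfrac12\norm{d_k}^2\qquad\hbox{and}\qquad G_k=\norm{g_k}^2+P_k,\quad\hbox{where } P_k=H_k[d_k].$$
Since $2\mu\phi\le\norm{\nabla\phi}^2\le2\phi$, they satisfy
\begin{equation}\label{E:compare}
2E_k/\kappa\le G_k\le2E_k.
\end{equation}
If $E_k=0$, the sequence is stationary from then on, so we only consider steps $k$ with $E_k>0$. We also set
$$B_k=\inner{d_{k+1}}{x_k}+\beta S_k,\qquad\hbox{where } S_k=\inner{g_k}{x_k}-\phi(x_k)\in\big[0,\norm{g_k}\norm{x_k}\big].$$
Finally, the variation of the Hessian during step $k$ is the least $\omega_k\ge0$ such that $\nabla^2\phi(u)\preceq e^{\omega_k}\nabla^2\phi(v)$ for all $u,v$ in the convex hull of $x_{k-1},x_k,y_k,x_{k+1}$.

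\begin{proposition}\label{P:step}
For any choice of the counters, and every $k\ge1$, we have
\begin{gather}
\norm{d_{k+1}}\le(1-w_k)\norm{d_k}+\norm{g_k},\qquad \norm{g_k}\le\norm{d_k}+\norm{d_{k+1}},\label{E:speed}\\
E_k-E_{k+1}\ge\tfrac12w_k\norm{d_k}^2,\label{E:energy}\\
E_{k+1}\le B_{k-1}-B_k+\tfrac32\norm{d_k}^2+\alpha w_k\norm{d_k}\norm{x_k},\label{E:virial}\\
G_{k+1}\le e^{4\omega_k}(G_k-w_kP_k).\label{E:second}
\end{gather}
If $j_k\ge\alpha$, one may replace $w_k$ by $1-a_k^2$ in \eqref{E:energy}.
\end{proposition}

\begin{proof}
The matrix $a_kI-\beta H_k$ commutes with $H_k$, and its norm is at most $\max\{a_k,1-a_k\}\le1-w_k$. Hence
\begin{equation}\label{E:e}
\norm{e_k}\le(1-w_k)\norm{d_k}\qquad\hbox{and}\qquad H_k[e_k]\le(1-w_k)P_k,
\end{equation}
and $\norm{e_k}\le a_k\norm{d_k}$ if $j_k\ge\alpha$. Since $d_{k+1}=(I-H_k')e_k-g_k$, we obtain \eqref{E:speed}.

The descent lemma and convexity give $\phi(x_{k+1})\le\phi(u)+\inner{\tilde g_k}{y_k-u}-\frac12\norm{\tilde g_k}^2$ for every $u$, that is,
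$$E_{k+1}\le\phi(u)+\inner{\tilde g_k}{x_k-u}+\tfrac12\norm{e_k}^2.$$
The choice $u=x_k$ yields both versions of \eqref{E:energy}. For \eqref{E:virial}, take $u=0$, substitute $\tilde g_k=a_kd_k-\beta(g_k-g_{k-1})-d_{k+1}$, and use
$$a_k\inner{d_k}{x_k}=\inner{d_k}{x_{k-1}}+\norm{d_k}^2-\alpha w_k\inner{d_k}{x_k},\qquad \inner{g_k-g_{k-1}}{x_k}\ge S_k-S_{k-1},$$
where the inequality comes from convexity.

To prove \eqref{E:second}, set $Z=\norm{g_k}^2+H_k'[e_k]$. By \eqref{E:step}, we have $\norm{\tilde g_k}^2\le2Z$ and
$$Z\ge\norm{\tilde g_k}^2-2\inner{H_k'e_k}{\tilde g_k}+H_k'[e_k]=\norm{\tilde g_k}^2-H_k'[\tilde g_k]+H_k'[d_{k+1}].$$
On the other hand, $\norm{g_{k+1}}^2\le\norm{\tilde g_k}^2-H_k''[\tilde g_k]\le\norm{\tilde g_k}^2-(1-\omega_k)H_k'[\tilde g_k]$. It follows that
$$\norm{g_{k+1}}^2+H_k'[d_{k+1}]\le Z+\omega_k\norm{\tilde g_k}^2\le e^{2\omega_k}Z.$$
We conclude using $H_{k+1}\preceq e^{\omega_k}H_k'$, $H_k'\preceq e^{\omega_k}H_k$ and \eqref{E:e}.
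\end{proof}

\section{Restarting schemes}\label{S:main}

\subsection{The extended speed restart for \eqref{IGAHD}}

Algorithm 1 of \cite{MGP} is \eqref{IGAHD} with $j_1=1$ and
\begin{equation}\label{E:test}
j_{k+1}=\begin{cases}1&\hbox{if }\ \norm{d_{k+1}}^2<\big(1-\frac{2\alpha\lambda}{j_k}\big)\norm{d_k}^2,\\ j_k+1&\hbox{otherwise.}\end{cases}
\end{equation}
In the first case, we say that a {\it restart} occurs at step $k$. We call $\phi$ {\it $M$-quasi-self-concordant} if
\begin{equation}\label{E:qsc}
\nabla^2\phi(u)\preceq e^{M\norm{u-v}}\nabla^2\phi(v)\qquad\hbox{for all }u,v\in\R^n.
\end{equation}
This notion goes back to Bach's analysis of logistic regression \cite{Bach}. Our main result is the following:

\begin{theorem}\label{T:discrete}
Assume \eqref{E:parameters}, and let $0<\lambda\le\frac1{2\alpha}$. There exist $c,C>0$, depending only on $\alpha$ and $\lambda$, such that every sequence generated by \eqref{IGAHD} and \eqref{E:test} has the following properties:
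\begin{itemize}
\item[i)] For every $k\ge1$, $\phi(x_k)-\phi^*\le Ce^{-ck/\kappa}\big(\phi(x_1)-\phi^*\big)$.
\item[ii)] The asymptotic rate is accelerated:
$$\limsup_{k\to\infty}\big(\phi(x_k)-\phi^*\big)^{1/k}\le\exp\big(-c\sqrt{\mu_*/L}\big).$$
\item[iii)] Suppose that \eqref{E:qsc} holds, and let $D=\max\{\norm{x-x^*}:\phi(x)\le\phi(x_1)\}$. For each $\varepsilon\in(0,\frac12]$, we have $\phi(x_k)-\phi^*\le\varepsilon\big(\phi(x_1)-\phi^*\big)$ whenever
$$k\ge C\sqrt\kappa\left[\ln\tfrac1\varepsilon+\sqrt{(1+MD)\ln(e\kappa)\ln\tfrac1\varepsilon}\,\right].$$
\end{itemize}
\end{theorem}

When $\ln\frac1\varepsilon\ge(1+MD)\ln(e\kappa)$, the bound in iii) has the optimal order $\sqrt\kappa\ln\frac1\varepsilon$. Inequality \eqref{E:qsc} holds with $M=0$ for convex quadratics, with $M=\norm a$ for $\ln(1+e^{\inner ax})$, and with $M=2\max_i\norm{a_i}/\rho$ for $\rho\ln\sum_ie^{(\inner{a_i}x-b_i)/\rho}$. A sum inherits the largest constant of its terms. For regularized logistic and multinomial regression, $M$ is therefore controlled by the largest norm of a feature vector, regardless of the regularization parameter. If $\nabla^2\phi$ is Lipschitz continuous with constant $L_2$, one can take $M=L_2/\mu$.

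The hypothesis $\lambda>0$ cannot be removed.

\begin{example}\label{Ex:zero}
Let $\lambda=0$, $\phi(u,v)=\frac12(\mu u^2+v^2)$, $h=1$ and $x_1=(1,1)$, with $\mu$ small. Then $x_k=(u_k,0)$ for $k\ge2$, with $u_2=1-\mu$ and
$$u_3/u_2=1-\big(1+\tfrac2{\alpha+2}\big)\mu+\beta\mu^2.$$
Since $\norm{d_3}<1\le\norm{d_2}$, a restart occurs at step $2$. As long as the counter equals $1$, the sequence $(u_k)$ obeys a linear recurrence of order two, with characteristic roots
$$\rho_1=1-\big(1+\tfrac1\alpha\big)\mu+\mathcal O(\mu^2)\qquad\hbox{and}\qquad\rho_2=\tfrac1{\alpha+1}+\mathcal O(\mu).$$
Now $\frac2{\alpha+2}>\frac1\alpha$, so $\rho_2<u_3/u_2<\rho_1$, and $u_k=c_1\rho_1^k+c_2\rho_2^k$ with $c_1,c_2>0$. The speed is then strictly decreasing. By induction, a restart occurs at every step $k\ge2$, and the rate is $1-\mathcal O(1/\kappa)$.
\end{example}

\subsection{The extended speed restart for \eqref{DIN}}

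Let $x_z$ be the solution of \eqref{DIN} with $x_z(0)=z\ne x^*$ and $\dot x_z(0)=0$ (see \cite{MP}). The restarting time of \cite{MGP} can be written as
$$T(z)=\inf\Big\{t>0:\ \frac d{dt}\big(t^{2\alpha\lambda}\norm{\dot x_z(t)}^2\big)\le0\Big\}.$$
Given $z_0$, set $z_{k+1}=x_{z_k}(T(z_k))$. The restarted trajectory $\mathbf x$ is the concatenation of the curves $x_{z_k}|_{[0,T(z_k)]}$.

Let $J_1,J_2$ be the Bessel functions of the first kind, and define
\begin{equation}\label{E:K}
s_\lambda=\min\big\{s>0:\ sJ_1(s)=3(1-\lambda)J_2(s)\big\},\qquad K_\lambda=\frac2{s_\lambda}\ln\frac{s_\lambda}{2J_1(s_\lambda)}.
\end{equation}

\begin{theorem}\label{T:continuous}
Let $\alpha\ge3$, $\beta\ge0$, $0\le\lambda\le\frac1{2\alpha}$ and $z_0\ne x^*$.
\begin{itemize}
\item[i)] There is $c>0$, depending only on $\alpha$, such that
$$\liminf_{t\to\infty}\ -\frac1t\ln\big(\phi(\mathbf x(t))-\phi^*\big)\ge\frac{c\sqrt{\mu_*}}{1+\beta\sqrt{\mu_*}}.$$
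\item[ii)] If $(\alpha,\beta)=(3,0)$, there is an eigenvalue $\ell$ of $\nabla^2\phi(x^*)$ such that
$$\lim_{k\to\infty}T(z_k)=\frac{s_\lambda}{\sqrt\ell}\qquad\hbox{and}\qquad\lim_{t\to\infty}\ -\frac1t\ln\big(\phi(\mathbf x(t))-\phi^*\big)=K_\lambda\sqrt\ell.$$
The constant $K_\lambda$ is strictly increasing in $\lambda$. If $u$ is not orthogonal to the eigenspace of $\mu_*$, then $\ell=\mu_*$ for $z_0=x^*+ru$ and all sufficiently small $r>0$.
\end{itemize}
\end{theorem}

Table \ref{Tab} compares \eqref{E:K} with the exponents $B_\lambda$ fitted in \cite{MGP}. Those experiments use $\beta>0$, and the last row concerns the algorithm, so the comparison is only illustrative.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\lambda$&$0$&$1/12$&$1/6$\\
\midrule
$s_\lambda$&2.300&2.531&2.729\\
$K_\lambda$&0.658&0.751&0.842\\
$K_\lambda/K_0$&1&1.142&1.281\\
\midrule
$B_\lambda/B_0$ in \cite[Table 1]{MGP}&1&1.140&1.245\\
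$B_\lambda\sqrt\kappa$ for the first function in \cite[Table 2]{MGP}&&0.775&0.891\\
\bottomrule
\end{tabular}
\caption{The constants of Theorem \ref{T:continuous}, and the measurements reported in \cite{MGP}, for $\alpha=3$.}
\label{Tab}
\end{table}

\section{Upper bound for the restarting time}\label{S:time}

Up to the end of Section \ref{S:proof}, we work under the hypotheses of Theorem \ref{T:discrete}. The constants $c,C>0$ depend only on $\alpha$ and $\lambda$, and may change from line to line.

A {\it run} of length $m$ is a set of consecutive steps whose counters are $1,2,\dots,m$. We do not require a restart at its last step. When studying a single run, we relabel its steps as $1,\dots,m$. Since $2\alpha\lambda\le1$, the test \eqref{E:test} shows that
\begin{equation}\label{E:monotone}
(i-1)\norm{d_i}^2\quad\hbox{is nondecreasing for }1\le i\le m.
\end{equation}
As $E_k$ is nonincreasing, all the points $x_k$ lie in the initial sublevel set. Thus
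$$\norm{x_k}+\norm{d_k}\le R(E_k),\qquad\hbox{where }R(E)=3\min\big\{D,\sqrt{\kappa E}\big\}.$$

\begin{lemma}\label{L:run}
There is $m_0$, depending only on $\alpha$, with the following property. Consider a run of length $m\ge m_0$, and set $\Lambda=\ln(E_1/E_{m+1})$ and $\theta=1-E_{m+1}/E_1$. Then
\begin{equation}\label{E:runpath}
\sum_{i=2}^m\norm{d_i}\le C\theta R(E_1).
\end{equation}
Moreover, if $\bar\kappa\ge1$ and $\norm{x_i}^2\le2\bar\kappa\,\phi(x_i)$ for $m/10\le i\le m$, as is always the case for $\bar\kappa=\kappa$, then
\begin{equation}\label{E:runlength}
m\le C\sqrt{\bar\kappa}\,\big(\sqrt\Lambda+\Lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\lfloor m/9\rfloor$. For $m_0$ large, we have $m/10\le r$ and $2r+1\le m/4$. Take $r\le i\le2r+1$. By the second version of \eqref{E:energy}, and \eqref{E:monotone},
$$E_{i+1}-E_{m+1}\ge\norm{d_i}^2\sum_{l=i+1}^m\frac{1-a_l^2}2\cdot\frac{i-1}{l-1}.$$
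Since $(1-a_l^2)/2\sim\alpha/l$, the sum equals $\alpha(1-i/m)+o(1)$ as $m\to\infty$, uniformly in $i$. As $\alpha(1-i/m)\ge9/4$, we may choose $m_0$ so that
\begin{equation}\label{E:future}
E_{i+1}-E_{m+1}\ge2\norm{d_i}^2\qquad(r\le i\le2r+1).
\end{equation}
For these indices, \eqref{E:virial} becomes
$$\tfrac14E_{i+1}\le B_{i-1}-B_i+\tfrac\alpha i\norm{d_i}\norm{x_i}.$$
Let $r\le p<q\le2r$, and sum over $p<i\le q$. We have $|B_i|\le(\norm{d_i}+2\norm{d_{i+1}})\norm{x_i}$ by \eqref{E:speed}, and $\norm{d_i}\le C\norm{d_{q+1}}$ for $p\le i\le q+1$ by \eqref{E:monotone}. Therefore,
\begin{equation}\label{E:window}
(q-p)E_{q+1}\le C\norm{d_{q+1}}\max_{p\le i\le q}\norm{x_i}.
\end{equation}

Write $\bar E=E_{2r+1}$. Then $\bar E-E_{m+1}\le\theta\bar E$, and \eqref{E:future} gives $\norm{d_{2r+1}}^2\le\theta\bar E$. The choice $(p,q)=(r,2r)$ yields
\begin{equation}\label{E:m}
m\sqrt{\bar E}\le C\sqrt\theta\max_{r\le i\le2r}\norm{x_i}.
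\end{equation}
Using \eqref{E:monotone} for $i\le2r$, and \eqref{E:energy} with the Cauchy--Schwarz inequality for $i>2r$, we get $\sum_{i=2}^m\norm{d_i}\le Cm\sqrt{\theta\bar E}$. Together with \eqref{E:m}, this proves \eqref{E:runpath}.

If $\Lambda\le1$, then \eqref{E:runlength} follows from \eqref{E:m}, because $\theta\le\Lambda$ and $\norm{x_i}^2\le2\bar\kappa E_1\le2e\bar\kappa\bar E$. If $\Lambda>1$, we use $\norm{d_{q+1}}^2\le2E_{q+1}$ in \eqref{E:window}, to obtain $(q-p)^2E_{q+1}\le C\bar\kappa E_p$. Thus, within $[r,2r]$, the energy is divided by at least $e$ every $C\sqrt{\bar\kappa}$ steps. Hence $r\le C\sqrt{\bar\kappa}(1+\Lambda)$, and \eqref{E:runlength} holds again.
\end{proof}

\begin{corollary}\label{C:linear}
Part i) of Theorem \ref{T:discrete} holds, and $\sum_{k\ge1}\norm{d_k}\le CD\ln(e\kappa)$.
\end{corollary}

\begin{proof}
Consider a step with $j_k\le m_0$, and set $\sigma=\norm{d_k}+\norm{d_{k+1}}$ and $\theta_k=1-E_{k+2}/E_k$. By \eqref{E:energy}, $\sigma^2\le C\theta_kE_k$. By convexity and \eqref{E:speed}, $E_k\le\inner{g_k}{x_k}+\frac12\norm{d_k}^2\le\sigma R(E_k)$. It follows that $\sigma\le C\theta_kR(E_k)$ and $E_k\le C\theta_kR(E_k)^2$, whence
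\begin{equation}\label{E:short}
\norm{d_k}\le C\theta_kR(E_k)\qquad\hbox{and}\qquad\ln(E_k/E_{k+2})\ge\theta_k\ge c/\kappa.
\end{equation}
For a run of length $m\ge m_0$, \eqref{E:runlength} implies $\Lambda\ge cm/\kappa$. Splitting $\{1,\dots,N\}$ into maximal runs, we deduce that $N\le C\kappa\ln(E_1/E_{N+2})$, which gives i).

Next, $R(t)/t$ is nonincreasing, so $(1-E'/E)R(E)\le\int_{E'}^ER(t)\frac{dt}t$ for $E'\le E$. Adding up \eqref{E:runpath} and \eqref{E:short}, and noting that the initial energy is at most $D^2$, we obtain
$$\sum_{k\ge1}\norm{d_k}\le C\int_0^{D^2}R(t)\frac{dt}t=3CD(2+\ln\kappa),$$
as claimed.
\end{proof}

\section{Upper bound for the number of restarts}\label{S:number}

By Lemma \ref{L:run}, runs of length $\sqrt\kappa$ or more produce the accelerated rate. In order to control the shorter ones, we define the {\it charge} of step $k$ as
$$\chi_k=\ln(G_k/G_{k+1})+8\omega_k.$$
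Inequality \eqref{E:second} shows that
\begin{equation}\label{E:charge}
\chi_k\ge4\omega_k+w_kP_k/G_k\qquad\hbox{and}\qquad\chi_k\ge\big|\ln(G_k/G_{k+1})\big|.
\end{equation}

Suppose that an interval $I$ of steps has total charge at most $\eta\le\frac1{10}$. Rescale the vectors so that $G=1$ at its first step; this leaves \eqref{E:step} and \eqref{E:test} unchanged. Then \eqref{E:charge} gives
\begin{equation}\label{E:quiet}
|G_i-1|\le2\eta\ \hbox{ and }\ \omega_i\le\eta\ \hbox{ for }i\in I,\qquad\sum_{i\in I}w_iP_i\le2\eta.
\end{equation}
Set $\xi_i=\beta H_id_i+H_i'e_i$. From \eqref{E:step}, \eqref{E:e} and $H_i'\preceq2H_i$, we get, for $i\in I$,
\begin{equation}\label{E:free}
d_{i+1}=a_id_i-g_i-\xi_i,\qquad\norm{\xi_i}\le3\sqrt{P_i},\qquad|\inner{\xi_i}{d_i}|\le3P_i,\qquad\norm{g_{i+1}-g_i}\le\sqrt{P_{i+1}}.
\end{equation}

\begin{lemma}\label{L:long}
There exist an integer $J\ge\max\{m_0,3\}$ and $\eta>0$, depending only on $\alpha$, such that every run of length $m>J$ with a restart at its last step has total charge greater than $\eta$.
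\end{lemma}

\begin{proof}
Suppose that the charge is at most $\eta$, so that \eqref{E:quiet} and \eqref{E:free} hold. There is no restart at step $2$, and $a_2\le\frac25$. Hence $\norm{d_2}/\sqrt2\le\norm{d_3}\le\frac25\norm{d_2}+6$, and so $\norm{d_2}\le20$.

Let $b_i=-\inner{g_i}{d_i}$ and $\sigma_i=\eta+\sqrt{P_i}+\sqrt{P_{i+1}}$. For $2\le i<m$, since $\norm{g_i}^2=G_i-P_i$, we have
\begin{align*}
b_{i+1}&=a_ib_i+\norm{g_i}^2+\inner{g_i}{\xi_i}-P_{i+1}\ge a_ib_i+1-C\sigma_i,\\
\norm{d_{i+1}}&\le a_i\norm{d_i}+1+C\sigma_i.
\end{align*}
By \eqref{E:quiet} and the Cauchy--Schwarz inequality, $\sum_{i<m}\sigma_i\le Cm\sqrt\eta$. The sequence $v_i=\frac{i+\alpha}{\alpha+1}$ solves $v_{i+1}=a_iv_i+1$. Comparing with it, and recalling that $P_m\le2$, we obtain
$$b_m-3P_m\ge(1-\delta)v_m\qquad\hbox{and}\qquad\norm{d_m}\le(1+\delta)v_m,\qquad\hbox{with }\delta=C\big(\tfrac1m+\sqrt\eta\big).$$
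Therefore,
$$\inner{d_{m+1}-d_m}{d_m}=b_m-\inner{\xi_m}{d_m}-\frac{\alpha\norm{d_m}^2}{m+\alpha}\ge v_m\Big[1-\delta-\frac\alpha{\alpha+1}(1+\delta)^2\Big].$$
If $J$ is large and $\eta$ is small, the right-hand side is positive. Then $\norm{d_{m+1}}>\norm{d_m}$, and there is no restart at step $m$, a contradiction.
\end{proof}

Since the algorithm keeps part of its momentum after a restart, one restart may trigger several more at little charge. The next lemma shows that such a cascade must end. This is the only place where we use $\lambda>0$.

\begin{lemma}\label{L:cascade}
For each $U>0$, there exist an integer $W$ and $\eta'>0$, depending only on $\alpha$, $\lambda$ and $U$, with the following property. If $\norm{d_k}\le U\sqrt{G_k}$, and $j_i\le J$ for $k\le i\le k+W$, then $\sum_{i=k}^{k+W}\chi_i>\eta'$.
\end{lemma}

\begin{proof}
Suppose that the charge is at most $\eta'$, and rescale as above. Since the counters are bounded, \eqref{E:quiet} gives $P_i\le C\eta'$ and $\big|\norm{g_i}-1\big|\le C\eta'$ on the whole interval.

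Define $\nu_k=0$ and $\nu_{i+1}=a_i\nu_i+1$. With $\bar a=\frac J{J+\alpha}$ and $\bar\nu=\frac1{1-\bar a}$, we have $1\le\nu_i\le\bar\nu$ for $k<i\le k+W$. By \eqref{E:free},
$$d_{i+1}+\nu_{i+1}g_{i+1}=a_i(d_i+\nu_ig_i)-\xi_i+\nu_{i+1}(g_{i+1}-g_i).$$
It follows that
$$\big|\norm{d_i}-\nu_i\big|\le U\bar a^{\,i-k}+C\sqrt{\eta'},$$
where $C$ does not depend on $W$. Let $\delta=\frac{\alpha\lambda}{3J}$, and choose $\eta'$ and $W_0\ge1$ so that the right-hand side is at most $\delta$ for $i\ge k+W_0$.

If a restart occurs at a step $i\in[k+W_0,k+W)$, then $\norm{d_{i+1}}\le(1-3\delta)\norm{d_i}$, and so
$$\nu_{i+1}\le\delta+(1-3\delta)(\nu_i+\delta)\le\nu_i-\delta.$$
On the other hand, if steps $l-1$ and $l$ belong to the same run, then $a_l\ge a_{l-1}$, whence $\nu_{l+1}-\nu_l\ge a_{l-1}(\nu_l-\nu_{l-1})$. Thus, if the last increment of $\nu$ in a run is negative, so are all the previous ones.

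We conclude that each maximal run contained in $[k+W_0,k+W)$ lowers $\nu$ by at least $\delta$. These runs are consecutive, so there are at most $\bar\nu/\delta$ of them, each of length at most $J$. This is impossible if $W>W_0+J(\bar\nu/\delta+2)$.
\end{proof}

Now split $\{1,\dots,N\}$ into maximal runs. Call a run {\it long} if its length exceeds $J$, and {\it short} otherwise.

\begin{proposition}\label{P:count}
Assume that $E_{N+1}>0$, and let $X=\sum_{k=1}^N\chi_k$. There are at most $C(1+X)$ long runs, and the short runs contain at most $\frac N2+C(1+X)$ steps in total.
\end{proposition}

\begin{proof}
All the runs, except possibly the last one, end with a restart. By Lemma \ref{L:long}, at most $1+X/\eta$ of them are long.

For the second statement, we count the steps with $j_k\le J$. Let $u_k=\norm{d_k}/\sqrt{G_k}$ and $U=4(J+\alpha)$. By \eqref{E:speed} and \eqref{E:charge}, $u_{k+1}\le e^{\chi_k}\big((1-w_k)u_k+1\big)$, so that
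$$\ln\frac{U+u_{k+1}}{U+u_k}\le\chi_k+\frac1U-\frac{w_ku_k}{U+u_k}.$$
The last fraction is at least $2/U$ if $j_k\le J$ and $u_k>U$. Summing over $k$, and using $u_1=0$, we see that there are at most $\frac N2+\frac U2X$ such steps.

If $j_k\le J$ and $u_k\le U$, Lemma \ref{L:cascade} leaves three possibilities. The first is $k>N-W$, which accounts for $W$ steps. The second is that some step in $(k,k+W]$ has counter $J+1$, which accounts for $W$ steps per long run. The third is $\sum_{i=k}^{k+W}\chi_i>\eta'$, which accounts for at most $(W+1)X/\eta'$ steps.
\end{proof}

\section{Accelerated function value decrease}\label{S:proof}

We are now in a position to complete the proof of Theorem \ref{T:discrete}. Assume that $E_{N+1}>0$, and write $\Lambda_N=\ln(E_1/E_{N+1})$. By \eqref{E:compare},
\begin{equation}\label{E:X}
X\le\Lambda_N+\ln\kappa+8\sum_{k=1}^N\omega_k.
\end{equation}
Add up \eqref{E:runlength} over the long runs, and use the Cauchy--Schwarz inequality and Proposition \ref{P:count}. This gives
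\begin{equation}\label{E:master}
N\le C(1+X)+C\sqrt{\bar\kappa}\,\Big(\Lambda_N+\sqrt{\Lambda_N(1+X)}\Big),
\end{equation}
with $\bar\kappa=\kappa$.

\begin{proof}[Proof of part ii)]
We may assume that $E_k>0$ for all $k$. By Corollary \ref{C:linear}, both $x_k$ and $y_k$ tend to $0$. Since $\nabla^2\phi$ is continuous and positive definite, $\omega_k\to0$, and \eqref{E:X} gives $X\le\Lambda_N+o(N)$.

Let $\bar\kappa=2L/\mu_*$. There is $k_0$ such that $\norm{x_k}^2\le2\bar\kappa\phi(x_k)$ for all $k\ge k_0$. The long runs to which \eqref{E:runlength} does not apply with this $\bar\kappa$ are contained in $[1,10k_0]$. Hence \eqref{E:master} holds up to an additive term $20k_0$, and we obtain
$$N\le C\sqrt{L/\mu_*}\,\Lambda_N+o(N).$$
The result follows, since $\phi(x_{N+1})\le e^{-\Lambda_N}E_1$.
\end{proof}

\begin{proof}[Proof of part iii)]
By \eqref{E:qsc} and \eqref{E:e}, $\omega_k\le2M(\norm{d_k}+\norm{d_{k+1}})$. Set $V=(1+MD)\ln(e\kappa)$ and $\Lambda=\ln\frac1\varepsilon$. If $\phi(x_{N+1})>\varepsilon\phi(x_1)$, then $\Lambda_N\le\Lambda$. Corollary \ref{C:linear} and \eqref{E:X} give $1+X\le\Lambda+CV$, and \eqref{E:master} becomes
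$$N\le CV+C\sqrt\kappa\,\big(\Lambda+\sqrt{\Lambda V}\big).$$
If $V\le\kappa\Lambda$, the first term is at most $C\sqrt{\kappa\Lambda V}$. If $V>\kappa\Lambda$, part i) directly gives $N\le C\kappa\Lambda\le C\sqrt{\kappa\Lambda V}$. In both cases, $N+1\le C\sqrt\kappa(\Lambda+\sqrt{\Lambda V})$.
\end{proof}

\begin{remark}[The classical speed restart]
Suppose that the momentum is discarded at each restart: when $j_k=1$, take $y_k=x_k$ and skip the test. Then Theorem \ref{T:discrete} holds for all $\lambda\in[0,\frac1{2\alpha}]$, including $\lambda=0$. To see this, set $a_k=0$ and $\xi_k=0$ at those steps. Inequality \eqref{E:virial} is only used for large counters, and all the other estimates remain valid, except for the end of the proof of Lemma \ref{L:cascade}. There, we now have $\nu_i\le\frac{j_i+\alpha}{\alpha+1}$, and hence $\nu_{i+1}-\nu_i\ge\frac1{\alpha+1}$, whenever $j_i\ge2$. With $\delta=\frac1{3(\alpha+1)}$, no restart can occur in $[k+W_0,k+W)$, which contradicts the bound on the counters. For $\beta=\lambda=0$, this is Nesterov's method with the speed test of \cite{SBC}.
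\end{remark}

\section{The continuous case}\label{S:continuous}

We turn to the proof of Theorem \ref{T:continuous}. Here, $c$ and $C$ depend only on $\alpha$. We borrow the following facts from \cite[Corollary 1, Propositions 2 and 3]{MGP}. There exist $\tau_*>0$ and $Q<1$ such that, for all $z\ne0$, we have $T(z)>\tau_*$, the function $\phi\circ x_z$ is nonincreasing on $[0,T(z))$, and $\phi(x_z(\tau_*))\le Q\phi(z)$. Moreover, $\sup_zT(z)<\infty$ if $\beta>0$.

If $\beta=0$, the function $t^2\phi(x_z)+\frac12\norm{(\alpha-1)x_z+t\dot x_z}^2$ is nonincreasing \cite{SBC}. Hence $\norm{\dot x_z(t)}=\mathcal O(1/t)$, and $T(z)$ is finite in this case as well. At $t=T(z)$, equation \eqref{DIN} gives $\frac d{dt}\phi(x_z)\le-\frac{\alpha(1-\lambda)}t\norm{\dot x_z}^2<0$. Therefore, the points $z_k$ are well defined, they are nonzero, and they tend to $0$.

Let $A=\nabla^2\phi(0)$ and $\phi_2(x)=\frac12A[x]$. With $r=\norm z$, the curve $x_z/r$ solves \eqref{DIN} for the function $r^{-2}\phi(r\,\cdot)$, which tends to $\phi_2$ in $\mathcal C^2_{\rm loc}$ as $r\to0$. Suppose that $z\to0$ along a sequence with $z/\norm z\to u$ and $T(z)\to T\in[\tau_*,\infty]$. Let $x$ be the solution for $\phi_2$ that starts at rest from $u$. Gronwall's inequality, applied to
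$$\dot x_z(t)=-\int_0^t(s/t)^\alpha\big(\beta\nabla^2\phi(x_z)\dot x_z+\nabla\phi(x_z)\big)\,ds,$$
shows that $x_z/r\to x$ in $\mathcal C^1$ on bounded intervals. By \eqref{DIN}, the second derivatives converge locally uniformly on $(0,\infty)$. In particular, $t^{2\alpha\lambda}\norm{\dot x}^2$ is nondecreasing on $[0,T)$. The facts above then force $T<\infty$, and we have
\begin{equation}\label{E:limit}
\frac d{dt}\big(t^{2\alpha\lambda}\norm{\dot x(t)}^2\big)\ge0\ \hbox{ on }(0,T],\qquad\hbox{with equality at }t=T.
\end{equation}
We call such a $(u,T)$ a {\it limit pair}. Note that $t\norm{\dot x(t)}^2$ is also nondecreasing on $[0,T]$.

\subsection{A rate that does not depend on $L$}

Set $\Psi(x)=\phi_2(x)\norm{Ax}^2$ and $\tau=\mu_*^{-1/2}+\beta$.

\begin{lemma}\label{L:pair}
Every limit pair satisfies $\Psi(x(T))\le e^{-cT/\tau}\Psi(u)$.
\end{lemma}

\begin{proof}
Write $g=Ax$, $P=A[\dot x]$, $E=\phi_2(x)+\frac12\norm{\dot x}^2$ and $G=\norm g^2+P$. Then
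$$\dot E=-\frac\alpha t\norm{\dot x}^2-\beta P\qquad\hbox{and}\qquad\dot G=-\frac{2\alpha}tP-2\beta\norm{\dot g}^2.$$
Let $\Lambda=\ln(E(0)/E(T))$ and $\theta=1-e^{-\Lambda}$. As in Lemma \ref{L:run}, the monotonicity of $t\norm{\dot x}^2$ gives $E(t)-E(T)\ge2\norm{\dot x(t)}^2$ for $t\le T/4$. For such $t$,
$$\frac d{dt}\big(\inner{\dot x}x+\beta\phi_2(x)\big)=2\norm{\dot x}^2-2E-\frac\alpha t\inner{\dot x}x\le-E+\frac\alpha t\norm{\dot x}\norm x.$$
On an interval $[t_1,t_2]\subset[T/8,T/4]$, we have $\norm{\dot x}^2\le\theta E(t_1)$ and $\norm x^2\le2E(t_1)/\mu_*$, and $\phi_2(x)$ decreases by at most $2\theta E(t_1)$. Integrating, we get
$$(t_2-t_1)E(t_2)\le C\big(\sqrt{\theta/\mu_*}+\beta\theta\big)E(t_1).$$
If $\Lambda\le1$, we take the whole interval. If $\Lambda>1$, we observe that $E$ is divided by at least $e$ on each subinterval of length $C\tau$. In both cases,
\begin{equation}\label{E:T}
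T\le C\tau\big(\sqrt\Lambda+\Lambda\big).
\end{equation}

Next, rescale so that $G(0)=1$, and set $\eta=1-G(T)$ and $\zeta=\sqrt{\beta\eta T}$. The formula for $\dot G$ implies
$$\int_0^TP\,dt\le\frac{\eta T}{2\alpha},\qquad\beta\norm{g(t)-g(0)}\le\zeta,\qquad\beta P\le\beta\big(1-\norm g^2\big)\le2\zeta.$$
The function $b=-\inner g{\dot x}$ satisfies $\dot b+\frac\alpha tb=G-2P+\frac\beta2\frac d{dt}\norm g^2$, while $\ddot x+\frac\alpha t\dot x=-g-\beta\dot g$. Multiplying by $t^\alpha$ and integrating, we obtain
$$b(T)\ge\frac T{\alpha+1}-C\eta T-\zeta\qquad\hbox{and}\qquad\norm{\dot x(T)}\le\frac T{\alpha+1}+2\zeta.$$
By the equality in \eqref{E:limit}, at $t=T$ we have
$$0\ge\inner{\ddot x}{\dot x}=b-\beta P-\frac\alpha T\norm{\dot x}^2\ge\frac T{(\alpha+1)^2}-C\Big(\eta T+\zeta+\frac{\zeta^2}T\Big).$$
Hence $\eta\ge c$ or $T\le C\beta\eta$. In view of \eqref{E:T}, either alternative gives $T\le C\tau(\Lambda+\eta)$. It remains to note that $\Psi(x(T))\le e^{-\Lambda-\eta}\Psi(u)$.
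\end{proof}

By compactness, the times $T(z_k)$ are bounded, and $\Psi(z_{k+1})\le e^{-cT(z_k)/(2\tau)}\Psi(z_k)$ for all large $k$. Since $\Psi$ is comparable to $\phi^2$, and $\phi\circ\mathbf x$ is nonincreasing, part i) of Theorem \ref{T:continuous} follows.

\subsection{The exact rate}

Let $(\alpha,\beta)=(3,0)$. The solution for $\phi_2$ is $x(t)=f(t\sqrt A)u$, where $f(s)=2J_1(s)/s$ solves $f''+\frac3sf'+f=0$, and $f'(s)=-2J_2(s)/s$. The idea that the slowest mode ends up setting the restarting period appears in \cite{OC}. To justify it, we must show that the other modes cannot delay the restart until the slowest one is close to its zero.

We use some classical facts \cite{Watson}. The first positive zeros of $J_1$ and $J_2$ are $\gamma_1=3.83\ldots$ and $\gamma_2=5.13\ldots$ The function $sJ_1(s)/J_2(s)$ decreases strictly from $4$ to $0$ on $(0,\gamma_1]$. The function $f$ decreases strictly on $[0,\gamma_2]$, and $f(\gamma_2)=-0.132\ldots$ Since $f^2+f'^2$ is nonincreasing, $|f|<0.133$ on $[\gamma_1,\infty)$. At $\bar s=3.27$, the power series give $0.14<f(\bar s)<0.145$ and $f'(\bar s)<-0.29$. As a consequence,
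\begin{equation}\label{E:dominance}
|f(s')|<f(s)\qquad\hbox{whenever }0<s\le\bar s\ \hbox{ and }\ s'>s.
\end{equation}

\begin{lemma}\label{L:bessel}
Let $(u,T)$ be a limit pair. If $u$ belongs to the sum of the eigenspaces of $A$ with eigenvalues at least $\ell$, then $T\sqrt\ell<\bar s$.
\end{lemma}

\begin{proof}
Let $\psi(s)=sf'(s)^2$, so that $\psi'=-5f'^2-2sff'$. Differentiation verifies the Lommel-type identities
\begin{align*}
-2s^3\psi'&=\big[s^4f'^2+3s^4f^2+12s^3ff'\big]',\\
-6s^5\psi'&=\big[(60s^4-s^6)f'^2+(5s^6+30s^4)f^2+(30s^5+120s^3)ff'\big]'.
\end{align*}
Hence $\int_0^S(6s^5+2S^2s^3)\psi'(s)\,ds=-S^4F(S)$, where
$$F(S)=60f'(S)^2+\Big(42S+\frac{120}S\Big)f(S)f'(S)+(8S^2+30)f(S)^2.$$

We claim that $F>0$ on $[\bar s,\infty)$. For $S\ge5$, the discriminant $2880+14400S^{-2}-156S^2$ is negative. For $\gamma_1\le S\le5$, we have $ff'\ge0$ and $f'\ne0$. For $\bar s\le S\le\gamma_1$, the ratio $r=-f/f'=J_1/J_2$ lies in $[0,\frac12]$. The polynomial $60-(42S+120/S)r+(8S^2+30)r^2$ decreases on that interval, so
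$$\frac{F(S)}{f'(S)^2}\ge\frac{2S^3-21S^2+67.5\,S-60}S.$$
The numerator decreases on $[3,4]$, and equals $2$ at $S=4$. The claim is proved.

Write $u=\sum_iu_i$, where $Au_i=\ell_iu_i$ and the $\ell_i\ge\ell$ are distinct. Then $t\norm{\dot x(t)}^2=\sum_i\sqrt{\ell_i}\norm{u_i}^2\psi(t\sqrt{\ell_i})$, and
$$0\le\int_0^T(6t^5+2T^2t^3)\frac d{dt}\big(t\norm{\dot x}^2\big)\,dt=-T^4\sum_i\norm{u_i}^2F\big(T\sqrt{\ell_i}\big).$$
This is impossible if $T\sqrt\ell\ge\bar s$.
\end{proof}

\begin{proof}[Proof of part ii) of Theorem \ref{T:continuous}]
We follow the cone argument of the Poincar\'e--Perron theory of difference equations. Let $\ell$ be the least eigenvalue for which the corresponding component of $z_k/\norm{z_k}$ does not tend to zero. Let $p_k$ be the norm of that component of $z_k$, and let $q_k$ be the norm of its component along the larger eigenvalues.

By Lemma \ref{L:bessel}, $\tau_*\le T(z_k)\le\bar s/\sqrt\ell$ for large $k$. Hence $f_k=f(T(z_k)\sqrt\ell)\ge0.14$. By \eqref{E:dominance} and compactness, there is $\rho<1$ such that
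$$p_{k+1}\ge f_kp_k-o(p_k+q_k)\qquad\hbox{and}\qquad q_{k+1}\le\rho f_kq_k+o(p_k+q_k).$$
Thus each cone $\{q\le C_0p\}$, with $C_0>0$, is invariant once $z_k$ is close enough to $0$. By the choice of $\ell$, one of these cones is visited infinitely often. The ratio $q_k/p_k$ is then eventually bounded, and $\limsup q_k/p_k\le\rho\limsup q_k/p_k$. So it tends to zero.

It follows that $Au=\ell u$ for every limit pair of $(z_k)$. On $(0,\gamma_1)$, the derivative of $s^{6\lambda}f'(s)^2$ has the sign of $sJ_1(s)/J_2(s)-3(1-\lambda)$, so \eqref{E:limit} forces $T\sqrt\ell=s_\lambda$. Therefore $T(z_k)\to s_\lambda/\sqrt\ell$ and $\norm{z_{k+1}}/\norm{z_k}\to f(s_\lambda)$, which gives the stated rate.

For the eigenvalue $\mu_*$, Lemma \ref{L:bessel} applies to every limit pair. Each of the corresponding cones is therefore invariant within a small sublevel set of $\phi$, which proves the assertion on $z_0=ru$. Finally, $s_\lambda$ increases strictly with $\lambda$. The product formula $f(s)=\prod_\gamma(1-s^2/\gamma^2)$, over the positive zeros of $J_1$, shows that $-\frac1s\ln f(s)$ increases strictly on $(0,\gamma_1)$. Hence $K_\lambda$ is strictly increasing.
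\end{proof}

\section{Conclusion}\label{S:conclusion}

The extended speed restart turns \eqref{IGAHD} into an accelerated method that uses neither $\mu$ nor function values. This holds asymptotically for all strongly convex functions of class $\mathcal C^2$, and with a global bound for quasi-self-concordant ones. The parameter $\lambda$ plays two roles: it stops the cascade of restarts of Example \ref{Ex:zero}, and in continuous time it raises the exact exponent, by about $28\%$ between $\lambda=0$ and $\lambda=\frac16$.

Several questions remain open. Part ii) of Theorem \ref{T:discrete} gives no uniform bound on the time needed to reach the accelerated regime, and we do not claim that the dependence on $MD$ in part iii) is sharp. The constants in that theorem have not been optimized. Table \ref{Tab} suggests that the exponent of the algorithm is $(K_\lambda+o(1))\sqrt{\mu_*/L}$ for ill-conditioned problems, but we have proved the exact formula only for the differential equation with $(\alpha,\beta)=(3,0)$. Lastly, the extension to composite problems would require a substitute for the energy $G_k$.

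\begin{thebibliography}{99}\small
\bibitem{AKL} T. Alamo, P. Krupa and D. Limon. Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition. arXiv:2102.12387.
\bibitem{ACFR} H. Attouch, Z. Chbani, J. Fadili and H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. {\it Math. Program.}, 193:113--155, 2022.
\bibitem{APR} H. Attouch, J. Peypouquet and P. Redont. Fast convex optimization via inertial dynamics with Hessian driven damping. {\it J. Differential Equations}, 261:5734--5783, 2016.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. {\it Electron. J. Stat.}, 4:384--414, 2010.
\bibitem{BCLShen} C. Bao, L. Chen, J. Li and Z. Shen. Accelerated gradient methods with gradient restart: global linear convergence. arXiv:2401.07672.
\bibitem{BCLSun} C. Bao, L. Chen, J. Li and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.
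\bibitem{MGP} J. J. Maul\'en, H. Guo and J. Peypouquet. Towards faster first order methods: A continuous-time model to interpolate between speed and function value restart. arXiv:2506.11267.
\bibitem{MP} J. J. Maul\'en and J. Peypouquet. A speed restart scheme for a dynamics with Hessian-driven damping. {\it J. Optim. Theory Appl.}, 199:831--855, 2023.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. {\it Dokl. Akad. Nauk SSSR}, 269:543--547, 1983.
\bibitem{Nesterov13} Y. Nesterov. Gradient methods for minimizing composite functions. {\it Math. Program.}, 140:125--161, 2013.
\bibitem{OC} B. O'Donoghue and E. Cand\`es. Adaptive restart for accelerated gradient schemes. {\it Found. Comput. Math.}, 15:715--732, 2015.
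\bibitem{RA} V. Roulet and A. d'Aspremont. Sharpness, restart and acceleration. arXiv:1702.03828.
\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. {\it J. Mach. Learn. Res.}, 17(153):1--43, 2016.
\bibitem{SM} A. Sujanani and R. D. C. Monteiro. Efficient parameter-free restarted accelerated gradient methods for convex and strongly convex optimization. arXiv:2410.04248.
\bibitem{Watson} G. N. Watson. {\it A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.
\end{thebibliography}
\end{document}
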